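# Design-Based Inference with Autoregressive Long-Run Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel HAC standard errors are conservative for finite-history estimands in time-series GMM. This paper asks whether that protection extends to long-run variances computed from a fitted autoregression, as in VARHAC and the sieve bootstrap. It does not. In a local projection with i.i.d. shocks, $n$ autoregressive lags, and effects that stay within $\sqrt m$ of their average, coverage is uniformly correct if and only if $mn\to0$. Worst-case coverage tends to zero if and only if $mn\to\infty$. Vanishing heterogeneity can therefore destroy coverage, even when AIC or BIC chooses the order. The proof uses a new lower bound in Steklov's problem on orthogonal polynomials that is sharp jointly in the degree and the size of the perturbation. The selected order nevertheless limits the damage. If a criterion chooses $p$ out of at most $n$ lags, multiplying the variance by $(n+1)/(n-p+1)$ makes it conservative for every mean path. For serially uncorrelated innovations, the smallest valid multiplier is characterized for every $p$ and $n$.

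**Keywords:** Design-based inference; VARHAC; Sieve bootstrap; Lag selection; Steklov's problem.

**JEL codes:** C12, C22, C32.

## 1 Introduction

Consider a researcher who has estimated the average response to a shock over one historical episode and wants an interval for that average. Glinnan (2026) shows that she may use a kernel HAC standard error. Conditional on the historical environment, her moments are the sum of a random innovation and a fixed mean path. The kernel estimator converges to $\Omega_R+\Omega_\mu$, where $\Omega_R$ is the design variance and $\Omega_\mu\succeq0$ comes from the mean path. As in Neyman (1923), unmodeled heterogeneity makes the interval longer.

She might instead fit an autoregression to the moments and report its implied long-run variance. This is the VARHAC method of den Haan and Levin (1997), and the sieve bootstrap rests on the same fit. Under conventional asymptotics the kernel and autoregressive methods estimate the same number. Does design-based conservativeness hold for both?

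The first contribution of this paper is a negative answer with an exact threshold. Let $n$ be the lag order, or the largest order offered to an information criterion. Let $m$ bound the squared deviation of the date-specific effects from their average. In a benchmark local projection, the autoregressive variance can fall to order $\Omega_R/(1+mn)$ and no lower. Coverage is uniformly correct exactly when $mn\to0$, and it can tend to zero exactly when $mn\to\infty$. The failure occurs with i.i.d. innovations and with $\Omega_\mu=0$. On the same data, the Newey–West interval with the same number of lags remains valid.

The second contribution is a correction that requires no knowledge of the mean path. When a criterion stops at $\widehat p<n$, the lags it declined show that the fitted residuals are nearly uncorrelated over $n-\widehat p$ periods. This bounds the understatement of $\Omega_R$ by the observable factor $(n+1)/(n-\widehat p+1)$, for vector GMM moments with short-memory innovations. When the innovations are serially uncorrelated, the best possible factor solves a small convex program. It is $4/3$ when $\widehat p$ is one third of $n+1$, $2$ at one half, and $n+1$ when $\widehat p=n$.

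Section 2 gives an example and Section 3 reviews earlier work. Section 4 states the coverage results, and Section 5 develops the corrections. All proofs are in the appendix.

## 2 Motivation

The following *benchmark design* is used for all negative results. The shocks $W_t$ are i.i.d. Rademacher variables, and
$$y_t=\tau_tW_t+u_t,\qquad t=1,\dots,T.$$
The environment fixes the effects $\tau_t\in\mathbb R$ and the disturbances $u_t\in\{-1,1\}$. The impact local-projection moment is
$$g_t(\theta)=W_t(y_t-\theta W_t)=\tau_t-\theta+e_t,\qquad e_t:=W_tu_t.$$
The finite-history estimand is $\bar\tau$, and the estimation error is $\bar e$. Thus $\Omega_R=1$ for every effect path. The centered mean path is $\tilde\mu_t=\tau_t-\bar\tau$.

Up to sampling error, the autocovariances of the centered moments are
$$\gamma(\ell)=\mathbf 1\{\ell=0\}+\int\cos(\ell\omega)\,d\nu(\omega),\tag{1}$$
where $\nu$ is the periodogram measure of $\tilde\mu$. It is nonnegative and symmetric, and its mass is the variance of the effects across dates. For any finite symmetric measure $\nu$, let $\Omega(n;\nu)$ be the long-run variance of the order-$n$ Yule–Walker autoregression fitted to (1).

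A kernel estimator with a nonnegative spectral window is increasing in $\nu$. The autoregressive variance is not, as a single cycle shows.

**Lemma 1.** *Fix $\lambda,x>0$ and put $s=\sin(x)/x$. Let $\nu_n$ divide mass $\lambda/n$ equally between the frequencies $\pm x/n$. Then*
$$\lim_{n\to\infty}\Omega(n;\nu_n)=\left(\frac{2+\lambda(1+s)}{2+\lambda(1-s)}\right)^2.$$

The limit is below one whenever $\sin x<0$. For a cycle of period $4n/3$ and $\lambda=10$, it is $0.49$, which corresponds to 83% coverage for a nominal 95% interval. In fitting a peak at the cycle's frequency, the autoregression creates a trough at frequency zero. Section 4 shows that several cycles can make this trough arbitrarily deep.

## 3 Related literature

One related literature concerns conservative variances under fixed heterogeneity. Glinnan (2026) supplies the framework used here and treats lag-window estimators and the associated multiplier bootstrap. Yap (2026) characterizes the quadratic forms that are conservative under heterogeneous means. Harshaw, Middleton and Sävje (2026) optimize over quadratic variance bounds, and Park and Wager (2026) obtain a version of Newey–West from a conservative jackknife. An autoregressive variance is not a quadratic form in the data, and these results do not cover it.

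A second literature justifies autoregressive methods for a stationary process with a regular spectral density (Berk, 1974; den Haan and Levin, 1997; Bühlmann, 1997; Kreiss, Paparoditis and Politis, 2011). Preinerstorfer and Pötscher (2016) show that robust tests can have size one when the errors may be strongly dependent. The failure found here has a different source. The errors are independent, and kernel inference is valid throughout the class of environments considered.

The closest mathematical work concerns Steklov's conjecture that polynomials orthonormal for a weight bounded below are bounded. The number $\Omega(n;\nu)^{-1/2}$ is the value at $1$ of the $n$th orthonormal polynomial for $d\omega/2\pi+\nu$. Rakhmanov (1979) disproved the conjecture. Let $M_{n,\delta}$ be the largest such value over probability measures with density at least $\delta/2\pi$. Aptekarev, Denisov and Tulyakov (2016, Theorem 0.3 and Lemma 0.2) proved
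$$C(\delta)\sqrt n\le M_{n,\delta}\le\delta^{-1/2}\Big(1+\sqrt{n(1-\delta)/\delta}\Big),$$
with $C(\delta)$ unspecified. Their Theorem 2.1 treats unlimited mass and corresponds to the value $\kappa_n(n)=n+1$ below. Denisov (2016) gives bounds in terms of the number of atoms. The order of growth for fixed mass is therefore known. Locating the coverage threshold requires $\delta\to1$ as $n$ grows, and Theorem 1 shows that the displayed upper bound has the correct order uniformly over $\delta\in[1/2,1)$. Its proof shares their use of fractional powers, Fejér means and reflected polynomials, but proceeds through an interpolation formula. The masses are allocated as in Elfving (1952).

Some tools come from signal processing. Lemma 1 is a calculation of the kind made by Lacoss (1971) for a sinusoid in noise. The harmonic mean in Section 5 is the estimator of Capon (1969), by an identity of Burg (1972). The coverage threshold and the multipliers based on the selected order appear to be new.

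## 4 Setup and main results

### 4.1 Estimand and variance estimators

All probabilities condition on the environment, which may change with $T$. Following Glinnan (2026), write the $k$-vector of moments at the finite-history estimand as $g_t(\theta_T^\star)=\mu_t+e_t$. Here $\mu_t$ is nonrandom and $e_t$ has mean zero. Let $\tilde\mu_t=\mu_t-\bar\mu$.

Let $\widehat s_t$ be the demeaned moment evaluated at the GMM estimate $\widehat\theta$. Define
$$\widehat\Gamma(\ell)=T^{-1}\sum_{t>\ell}\widehat s_t\widehat s_{t-\ell}^\top,\qquad \widehat\Gamma(-\ell)=\widehat\Gamma(\ell)^\top.$$
The Yule–Walker equations of order $p$ give a filter $\widehat\Phi_p(z)$ with $\widehat\Phi_p(0)=I$ and a prediction-error covariance $\widehat S_p$. The autoregressive long-run variance is
$$\widehat\Omega(p):=\widehat\Phi_p(1)^{-1}\widehat S_p\widehat\Phi_p(1)^{-\top}.$$
It may be defined arbitrarily when the equations are singular, an event whose probability vanishes below. An estimator $\widehat\Omega$ is called *conservative* if $\widehat\Omega\succeq(1-o_p(1))\Omega_R$.

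### 4.2 Assumptions

**Assumption 1.** The cap $n=n_T\ge1$ and the penalty $c_T\ge1$ satisfy $c_Tn^2/T\to0$. The order $\widehat p$ either equals $n$ or minimizes $\log\det\widehat S_p+c_Tp/T$ over $0\le p\le n$.

AIC has $c_T=2k^2$, and BIC has $c_T=k^2\log T$. Both are covered with the common choice $n\asymp T^{1/3}$.

**Assumption 2.** There is an absolutely summable autocovariance sequence $\Gamma_e(\ell)$, with sum $\Omega_R$, such that:

1. $\sum_\ell\Gamma_e(\ell)e^{-i\ell\omega}$ is positive definite for every $\omega$;
2. $\sum_{\ell=0}^n\|T^{-1}\sum_{t>\ell}e_te_{t-\ell}^\top-\Gamma_e(\ell)\|\to_p0$;
3. the covariance matrix of $(e_1^\top,\dots,e_T^\top)^\top$ has bounded operator norm.

**Assumption 3.** $\widehat s_t=\tilde\mu_t+e_t+r_t$, where $\sum_{t\le T}\|r_t\|^2=O_p(1)$.

Assumption 2 is a short-memory condition on the innovations alone. Assumption 3 follows from root-$T$ consistency and a square-integrable Lipschitz envelope for the moments. Neither restricts the shape of the mean path. Under Assumption 1, both hold in the benchmark design for every sequence of effect paths, because the sum in item 2 is $O_p(n/\sqrt T)$ and $r_t=-\bar e$.

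### 4.3 Worst-case variance and coverage

The first result concerns the autoregression fitted to the exact autocovariances (1).

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $n\ge1$ and $0<m\le1$,*
$$c\,(1+\sqrt{mn})\le\sup_\nu\Omega(n;\nu)^{-1/2}\le1+\sqrt{mn}.$$
*The supremum is over symmetric measures of mass at most $m$. The lower bound holds for a measure consisting of at most $n$ atoms.*

The constant produced by the proof is far too small for numerical use. What matters is that it depends on neither $m$ nor $n$. Lemma 1 and Table 1 give magnitudes.

In the benchmark design, let $\mathcal C_T(m)$ be the infimum of the design coverage of
$$\widehat\theta\pm z_{1-\alpha/2}\sqrt{\widehat\Omega(\widehat p)/T}$$
over effect paths with $\max_t(\tau_t-\bar\tau)^2\le m$.

**Theorem 2.** *Consider the benchmark design under Assumption 1, with $n\to\infty$, $0<m_T\le1$ and fixed $\alpha\in(0,1)$.*

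1. *If $m_Tn\to0$, then $\mathcal C_T(m_T)\to1-\alpha$. Otherwise $\liminf_T\mathcal C_T(m_T)<1-\alpha$.*
2. *$\mathcal C_T(m_T)\to0$ if and only if $m_Tn\to\infty$.*
3. *If $m_Tn^3/T\to0$, then $\mathcal C_T(m_T)\asymp(1+m_Tn)^{-1/2}$.*

*The same conclusions hold for the least-squares autoregression of order $n$.*

For example, take $m_T=n^{-1/2}$. The effects then converge uniformly to a constant, so the mean-path condition of Glinnan (2026, Assumption 9) holds with $\Omega_\mu=0$. Worst-case coverage still tends to zero. Raising the cap makes smaller amounts of heterogeneity harmful.

The sieve bootstrap inherits the problem. It generates a stationary series from the filter $\widehat\Phi_{\widehat p}$, driven by independent draws from the centered residuals. The distribution of its sample mean approximates that of $\widehat\theta-\bar\tau$.

**Corollary 1.** *Under the conditions of Theorem 2, if $m_Tn\to\infty$, the worst-case coverage of this sieve-bootstrap interval tends to zero.*

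## 5 Calculating standard errors

### 5.1 Two corrections

One remedy combines all fitted orders through the harmonic mean
$$\widehat\Omega_H:=\Big(\frac1{n+1}\sum_{p=0}^n\widehat\Omega(p)^{-1}\Big)^{-1}.$$
The other keeps the selected autoregression and rescales it.

**Theorem 3.** *Let Assumptions 1–3 hold with $n\to\infty$. For every sequence of mean paths, the following estimators are conservative:*
$$\widehat\Omega_H\qquad\text{and}\qquad\frac{n+1}{n-\widehat p+1}\,\widehat\Omega(\widehat p).$$

Either matrix can be used in the GMM sandwich. Whenever the estimator is asymptotically normal with the design sandwich covariance (Glinnan, 2026, Theorem 1), the resulting scalar Wald intervals have at least nominal limiting coverage.

In particular, uncorrected VARHAC is conservative whenever $\widehat p/n\to_p0$. The proof also shows that $\widehat\Omega_H$ never exceeds the Newey–West estimator with $n$ lags. That estimator is therefore conservative on all the paths in Theorem 2.

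### 5.2 The smallest valid multiplier

For a polynomial $P$, let $\|P\|$ be the Euclidean norm of its coefficients. Taking all polynomials real, define
$$\kappa_n(p):=\max\big\{P(1)^2:\ \deg P\le p,\ \ \|PD\|\le\|D\|\text{ whenever }\deg D\le n-p\big\}.\tag{2}$$
The constraint bounds the operator norm of a matrix that is linear in $P$. Hence $\kappa_n(p)^{1/2}$ is the value of a semidefinite program that does not depend on the data.

**Theorem 4.**

1. *Let Assumptions 1–3 hold with $\Gamma_e(\ell)=0$ for $\ell\ne0$. The cap may be bounded or unbounded. Then $\kappa_n(\widehat p)\,\widehat\Omega(\widehat p)$ is conservative for every sequence of mean paths.*
2. *Fix $0\le p\le n$ and $0<\lambda<\kappa_n(p)$. In the benchmark design, select the order using a penalty with $c_T\to\infty$ and $c_T/T\to0$. There are uniformly bounded effect paths for which $\Pr(\widehat p=p)\to1$ and $\lambda\widehat\Omega(\widehat p)$ has a probability limit below $\Omega_R$.*

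Thus, for BIC and serially uncorrelated innovations, a table of multipliers indexed by $(p,n)$ is valid for all admissible caps and all mean paths if and only if every entry is at least $\kappa_n(p)$. Many entries have closed forms.

**Proposition 1.** *The multiplier $\kappa_n(p)$ is nondecreasing in $p$ and satisfies*
$$\Big\lfloor\frac{n+1}{n-p+1}\Big\rfloor\le\kappa_n(p)\le\frac{n+1}{n-p+1}.$$
*If $n+1=qp$ for an integer $q\ge2$, then $\kappa_n(p)=\sec^2\!\big(\pi/(2q)\big)$.*

The simple factor in Theorem 3 therefore equals the optimal multiplier whenever it is an integer. Table 1 evaluates these formulas for a cap of eleven lags.

| Selected order $p$ | 1 | 2 | 3 | 4 | 6 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|
| $\kappa_{11}(p)$ | 1.02 | 1.07 | 1.17 | 1.33 | 2 | 3 | 4 | 6 | 12 |
| Worst coverage | .948 | .942 | .930 | .910 | .834 | .742 | .673 | .576 | .428 |

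*Table 1. The last row is the infimum of the limiting coverage of the uncorrected 95% interval over benchmark environments in which BIC settles on $p$.*

## 6 Conclusion

Design-based conservativeness depends on how the long-run variance is estimated. A mean path with zero long-run variance can drive an autoregressive standard error to a vanishing fraction of the true one. The selected order, read against its cap, bounds this loss, so both numbers should be reported. The corrections here are proved for Yule–Walker fits with caps below the square root of the sample size. Larger caps, prewhitened kernel estimators, and the exact multiplier under serially correlated innovations remain open.

## Appendix A Proofs

The letters $c$ and $C$ denote positive constants that may change between lines. Frequencies $\omega$ are identified with points $e^{i\omega}$ on the unit circle.

### A.1 Preliminary identities

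Let $\mathbf V=(\Gamma(j-i))_{0\le i,j\le n}$ be a positive definite block Toeplitz matrix, with Yule–Walker quantities $\Phi_p$, $S_p$ and $\Omega(p)$. For a row-vector polynomial $R$ of degree at most $n$, with coefficient row $\mathsf R$, put $\|R\|_{\mathbf V}^2=\mathsf R\mathbf V\mathsf R^\top$. Multiplication by $z$ preserves this norm as long as the degree stays at most $n$.

The Yule–Walker equations say that $a=v^\top\Phi_p$ is orthogonal to every row polynomial of degree at most $p$ with zero constant term. Also $\|a\|_{\mathbf V}^2=v^\top S_pv$. If $a(1)=0$, write $a=(1-z)b$. Then $b=a+zb$ is an orthogonal decomposition, which forces $a=0$. Thus $\Phi_p(1)$ is invertible.

Let $\mathsf F_j$ be the coefficient array of $z^{n-j}\Phi_j$. Rows belonging to different $j$ are orthogonal, and together the rows form a basis. With $J=\mathbf 1\otimes I_k$, it follows that
$$\mathbf V^{-1}=\sum_{j=0}^n\mathsf F_j^\top S_j^{-1}\mathsf F_j,\qquad K_n:=J^\top\mathbf V^{-1}J=\sum_{j=0}^n\Omega(j)^{-1},\qquad \mathbf V\succeq JK_n^{-1}J^\top.\tag{3}$$
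The last inequality holds because $\mathbf V^{-1/2}JK_n^{-1}J^\top\mathbf V^{-1/2}$ is a projection. For $k=1$, Cauchy–Schwarz also gives
$$K_p=\max_{\deg R\le p}R(1)^2/\|R\|_{\mathbf V}^2.\tag{4}$$
Write $\mathbf V_\nu$ for the Toeplitz matrix of (1). Then $\|R\|_{\mathbf V_\nu}^2=\|R\|^2+\int|R|^2d\nu$.

For $k=1$, the Levinson recursion with partial autocorrelations $\rho_j$ gives $\Phi_j(1)=(1-\rho_j)\Phi_{j-1}(1)$ and $S_j=(1-\rho_j^2)S_{j-1}$. Hence $\Omega(j)/\Omega(j-1)=(1+\rho_j)/(1-\rho_j)$. If $S_p/S_n\le2$, then $\rho_j^2\le1/2$ for $p<j\le n$, and therefore
$$\Big|\log\frac{\Omega(n)}{\Omega(p)}\Big|\le4\sum_{j=p+1}^n|\rho_j|\le4\sqrt{(n-p)\log(S_p/S_n)}.\tag{5}$$

**Proof of Lemma 1.** Put $m=\lambda/n$, $\omega=x/n$ and $\beta=(n+1)\omega/2$. For $1\le j\le n$, let $u_j=\cos(j\omega-\beta)$ and $v_j=\sin(j\omega-\beta)$. By symmetry, $v$ is orthogonal to $u$ and to $\mathbf 1$. The Yule–Walker coefficients $\phi$ solve
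$$(I+muu^\top+mvv^\top)\phi=m(u\cos\beta-v\sin\beta).$$
Thus $\Phi_n(1)=1-m\cos\beta\,\mathbf 1^\top u/(1+m\|u\|^2)$. Riemann sums give $\cos\beta\,\mathbf 1^\top u/n\to s$ and $\|u\|^2/n\to(1+s)/2$. Since $1\le S_n\le1+m$, the result follows. ∎

### A.2 The worst-case variance

The aim is to make $K_p$ rise abruptly near $p=n$. By (3), some $\Omega(j)$ with $j$ near $n$ must then be small.

**Lemma 2.** *For each $N\ge2$, there is a real polynomial $Q$ of degree $N-1$ with simple zeros $\xi_1,\dots,\xi_{N-1}$ on the unit circle, and there are complex weights $\eta_i$ with equal moduli at conjugate zeros, such that:*

1. *$Q(1)^2\ge\frac23N\|Q\|^2$;*
2. *$R(1)=\sum_i\eta_iR(\xi_i)$ whenever $\deg R\le N-2$;*
3. *$\Lambda:=\sum_i|\eta_i|\le17\sqrt N$.*

*Proof.* Write $(1-z)^{2/3}=1-\sum_{j\ge1}b_jz^j$, where $b_j>0$ and $\sum_jb_j=1$. The tails $t_i=\sum_{j>i}b_j$ are the coefficients of $(1-z)^{-1/3}$. Parseval's identity and $|1-e^{i\omega}|\ge2|\omega|/\pi$ give $\sum_it_i^2\le3\cdot2^{-2/3}<2$.

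On the closed unit disk, $(1-z)^{2/3}$ takes values in the convex sector $\{w:|w|\le2\operatorname{Re}w\}$. So does its Fejér mean
$$f(z)=1-\sum_{1\le j<N}(1-j/N)b_jz^j.$$
Hence $h=1+\frac14\sqrt Nf$ takes values in that sector and has no zeros in the closed disk. Define
$$h^*(z)=z^Nh(1/z),\qquad H=h-h^*,\qquad Q=H/(1-z).$$

The coefficients of $Q$ are partial sums of those of $H$:
$$Q_i=1+\tfrac14\sqrt N\big(f(1)+\tilde t_i+\tilde t_{N-1-i}\big),\qquad0\le i<N.$$
Here $\tilde t_i=\sum_{i<j<N}(1-j/N)b_j\in[0,t_i]$ and $f(1)=N^{-1}\sum_{i<N}t_i$. Since $\sum_{i<N}t_i\le\sqrt{2N}$,
$$N\le Q(1)\le(1+3\sqrt2/4)N.$$
The squared distance from $(Q_i)$ to the constant vectors is at most $(N/16)(2\sqrt2)^2=N/2$. Therefore $\|Q\|^2\le Q(1)^2/N+N/2\le\frac32Q(1)^2/N$, proving item 1.

The function $B=h^*/h$ is a Blaschke product of degree $N$, so $zB'/B=|B'|>0$ on the circle. Consequently $H=h(1-B)$ has $N$ simple zeros $\xi_0=1,\xi_1,\dots,\xi_{N-1}$ there. For $\deg P\le N-1$, expand $P/H$ in partial fractions and evaluate at zero:
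$$\frac{P(0)}{h(0)}=\sum_{i=0}^{N-1}w_iP(\xi_i),\qquad w_i:=\frac{-1}{\xi_iH'(\xi_i)}=\frac1{h(\xi_i)|B'(\xi_i)|}.$$
Each $w_i$ lies in the sector. Taking $P=1$ thus gives $\sum_i|w_i|\le2/h(0)\le8/\sqrt N$. Also $w_0=1/Q(1)$. Taking $P=zR$ proves item 2 with $\eta_i=-Q(1)w_i\xi_i$, and the bound on $Q(1)$ proves item 3. Conjugate symmetry holds because $h$ is real. ∎

**Proof of Theorem 1.** Comparing $\Phi_n$ with the constant filter gives
$$1+\|\Phi_n-1\|^2\le S_n\le1+m.\tag{6}$$
Thus $|\Phi_n(1)|\le1+\sqrt{mn}$ and $S_n\ge1$. This is the upper-bound argument of Aptekarev, Denisov and Tulyakov.

For the lower bound, let $L=\lceil900/m\rceil$ and $N=\lfloor(n+1)/L\rfloor$. If $N<3$, then $mn\le2703$ and $\nu=0$ suffices. Otherwise take the objects of Lemma 2 and put
$$U(z)=1+z+\dots+z^{L-1},\qquad\chi=(U/L)^2.$$
Discrete Parseval gives $\sum_{z^L=\xi}|\chi(z)|=1$ for $|\xi|=1$. Let $\nu$ place mass $m|\eta_i||\chi(z)|/\Lambda$ at each solution of $z^L=\xi_i$, for $1\le i<N$. This measure is symmetric and has mass $m$. It has at most $(N-1)L\le n$ atoms.

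The polynomial $U(z)Q(z^L)$ has degree $NL-1\le n$ and vanishes on the support of $\nu$. Its value at $1$ is $LQ(1)$, and its squared coefficient norm is $L\|Q\|^2$. By (4),
$$K_n\ge\tfrac23NL.$$

Now let $\deg R\le p_0:=(N-3)L$. Then $R_0(w)=\sum_{z^L=w}R(z)\chi(z)$ is a polynomial in $w$ of degree at most $N-2$. Because $\chi$ vanishes at the $L$th roots of unity other than $1$, it satisfies $R_0(1)=R(1)$. Lemma 2 and Cauchy–Schwarz give
$$|R(1)|\le\sum_i|\eta_i||R_0(\xi_i)|\le\frac\Lambda m\int|R|\,d\nu\le\frac{\Lambda}{\sqrt m}\|R\|_{\mathbf V_\nu}.$$
Hence $K_{p_0}\le289N/m\le NL/3$.

By (3), $\sum_{j=p_0+1}^n\Omega(j)^{-1}\ge NL/3$. The sum has fewer than $4L$ terms, so $\Omega(j)^{-1}\ge N/12$ for one of these $j$. Since $S_j/S_n\le1+m\le2$, inequality (5) gives
$$|\log(\Omega(n)/\Omega(j))|\le4\sqrt{4Lm}\le8\sqrt{901}.$$
Thus $\Omega(n)^{-1}\ge cN$. Finally, $N\ge\max\{3,mn/1802\}$. ∎

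### A.3 Coverage

Write $\gamma_\mu(\ell)=T^{-1}\sum_{t>\ell}\tilde\mu_t\tilde\mu_{t-\ell}$. The next lemma turns a measure into an effect path of small amplitude.

**Lemma 3.** *Let $\nu$ be symmetric, with mass $m$ and support meeting $[0,\pi]$ in at most $M$ points. There is a path with $\bar\tau=0$, $\max_t\tau_t^2\le2m$ and*
$$\Big|\gamma_\mu(\ell)-\int\cos(\ell\omega)\,d\nu\Big|\le16mMn/T,\qquad0\le\ell\le n.$$

*Proof.* Write the integral as $m\sum_i\pi_i\cos(\ell\omega_i)$ with probabilities $\pi_i$, and let $T_i=\lfloor T\pi_i/4\rfloor$. For each $i$, form the four blocks
$$\pm\sqrt{2m}\,(\cos j\omega_i)_{j\le T_i},\qquad\pm\sqrt{2m}\,(\sin j\omega_i)_{j\le T_i}.$$
Concatenate all blocks and fill the remaining dates with zeros. The path sums to zero.

Lag-$\ell$ products within the four blocks sum to $4m(T_i-\ell)_+\cos(\ell\omega_i)$. This differs from $Tm\pi_i\cos(\ell\omega_i)$ by at most $4m(\ell+1)$. At most $4M\ell$ products cross the end of a block, and each is bounded by $2m$. The total error is at most $mM(12\ell+4)/T$. ∎

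Let $\iota$ be the first unit vector in $\mathbb R^{n+1}$, with coordinates indexed from zero. For any positive definite $\mathbf V$, put $x=\mathbf V^{-1}\iota$ and $\psi(\mathbf V)=|\mathbf 1^\top x|/\sqrt{x_0}$. If $\mathbf V$ is Toeplitz, then $x$ is the coefficient vector of $\Phi_n/S_n$, so $\psi(\mathbf V)=\Omega(n)^{-1/2}$. For symmetric $E$, define the norm
$$\delta(E)=\|E\|_{\rm op}+\sqrt{n+1}\,\|E\iota\|.$$

**Lemma 4.** *If $\nu$ has mass at most $m\le1$ and $\delta(E)\le1/8$, then*
$$|\psi(\mathbf V_\nu+E)-\psi(\mathbf V_\nu)|\le C\,\delta(E)(1+\sqrt{mn}).$$

*Proof.* By (6), $x=\mathbf V_\nu^{-1}\iota$ equals $x_0(\iota+a)$, where $1/2\le x_0\le1$ and $\|a\|\le\sqrt m$. Let $\widehat x=(\mathbf V_\nu+E)^{-1}\iota$. Since $\mathbf V_\nu\succeq I$ and $\widehat x-x=-(\mathbf V_\nu+E)^{-1}Ex$,
$$\|\widehat x-x\|\le2\big(\|E\iota\|+\sqrt m\,\|E\|_{\rm op}\big).\tag{7}$$
Hence $|\widehat x_0-x_0|\le2\delta(E)\le1/4$ and $|\mathbf 1^\top(\widehat x-x)|\le2\delta(E)(1+\sqrt{m(n+1)})$. Combining these bounds with $|\mathbf 1^\top x|\le1+\sqrt{mn}$ proves the lemma. ∎

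**Proof of Theorem 2.** Write $m=m_T$ and $\beta_T=1+\sqrt{mn}$. Let $\widehat{\mathbf V}$ be the sample Toeplitz matrix.

*Reduction to order $n$.* Assumption 1 gives $\log(\widehat S_{\widehat p}/\widehat S_n)\le c_Tn/T$. By (5), for large $T$,
$$|\log(\widehat\Omega(\widehat p)/\widehat\Omega(n))|\le4\sqrt{c_Tn^2/T}\to0$$
in every nonsingular sample. It suffices to study $\widehat\Omega(n)=\psi(\widehat{\mathbf V})^{-2}$.

*Sampling error.* For any path, the $\gamma_\mu(\ell)$ are the cosine moments of
$$d\nu_\mu=(2\pi T)^{-1}\Big|\sum_t\tilde\mu_te^{it\omega}\Big|^2d\omega,$$
which has mass $\gamma_\mu(0)$. Put $E=\widehat{\mathbf V}-\mathbf V_{\nu_\mu}$. Since $\widehat s_t=\tilde\mu_t+e_t-\bar e$, each entry of $E$ is a sum of three kinds of terms:

- a centered average of $e_te_{t-\ell}$, with variance at most $1/T$;
- two averages of $\tilde\mu_te_{t\pm\ell}$, each with variance at most $\gamma_\mu(0)/T$;
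- a centering term bounded by $C|\bar e|(1+\gamma_\mu(0)^{1/2})$.

Each entry thus has second moment at most $C(1+\gamma_\mu(0))/T$. Bounding the operator norm by the Frobenius norm gives, uniformly over admissible paths,
$$\Pr(\delta(E)>\varepsilon)\le Cn^2/(\varepsilon^2T).\tag{8}$$

*Part 3.* By Theorem 1 and Lemma 4, every admissible path satisfies $\psi(\widehat{\mathbf V})\le C\beta_T$ outside an event of probability $O(n^2/T)$.

Conversely, take the measure $\nu$ from Theorem 1 for mass $m/2$, and its path from Lemma 3. That path is admissible, and
$$\delta(\widehat{\mathbf V}-\mathbf V_\nu)\le\delta(E)+Cmn^3/T.$$
Apply Lemma 4 and (8) with a sufficiently small constant $\varepsilon$. For this path, $\psi(\widehat{\mathbf V})\ge c\beta_T$ outside an event of probability $O(n^2/T)$.

When $mn^3/T\to0$, both $n^2/T$ and $T^{-1/2}$ are $o(1/\beta_T)$. The Berry–Esseen theorem then gives $\Pr(|\sqrt T\bar e|\le u/\beta_T)\asymp1/\beta_T$ for each fixed $u>0$. This proves part 3.

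*Part 2.* If $mn\to\infty$, put $m'=\min\{m,\sqrt T/n^2\}$. Then $m'n\to\infty$ and $m'n^3/T\to0$. Part 3 gives $\mathcal C_T(m)\le\mathcal C_T(m')\to0$. If instead $mn$ is bounded along a subsequence, part 3 applies along it and keeps coverage away from zero.

*Part 1.* If $mn\to0$, Theorem 1, Lemma 4 and (8) give $\psi(\widehat{\mathbf V})\le1+o_p(1)$ uniformly. Hence $\liminf\mathcal C_T(m)\ge1-\alpha$, and a constant path has limiting coverage $1-\alpha$.

Otherwise $mn\ge2\lambda>0$ along a subsequence. Apply Lemma 3 to the measure of Lemma 1 with $x=3\pi/2$. The resulting path is admissible. By Lemma 4 and (8), $\widehat\Omega(n)$ converges to the limit in Lemma 1, which is below one.

*Least squares.* Replace $\widehat{\mathbf V}$ by the matrix with entries $T^{-1}\sum_{t>n}\widehat s_{t-i}\widehat s_{t-j}$. Since $|\widehat s_t|\le3$, this changes each entry by at most $9n/T$. It changes $\delta(E)$ by $O(n^2/T)=o(1)$, and Lemma 4 does not require $E$ to be Toeplitz. ∎

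**Proof of Corollary 1.** Use the path constructed for $m'$ in part 2, and work on the event $\delta(\widehat{\mathbf V}-\mathbf V_\nu)\le\varepsilon$. There $|\widehat\Phi_{\widehat p}(1)|\ge c\sqrt{m'n}$. Applying (6) and (7) to the leading submatrix for order $\widehat p$ gives
$$\|\widehat\Phi_{\widehat p}-1\|\le C(\sqrt{m'}+n^{-1/2})\le C\sqrt{m'}.$$
Thus $|\widehat\Phi_{\widehat p}(e^{i\omega})-\widehat\Phi_{\widehat p}(1)|\le Cn|\omega|\sqrt{m'n}$. For a small constant $c'$, the fitted spectrum $\widehat S_{\widehat p}/|\widehat\Phi_{\widehat p}|^2$ is therefore at most $4\widehat\Omega(\widehat p)$ on $|\omega|\le c'/n$.

The variance of the normalized sample mean under the fitted model is the average of this spectrum against the order-$T$ Fejér kernel. Outside the interval, the kernel is at most $Cn^2/T$. The fitted spectrum averages to $\widehat\Gamma(0)\le9$ over the circle. The resampled residuals have variance at most $\widehat S_{\widehat p}T/(T-n)$. Hence the bootstrap variance is at most
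$$\frac{T}{T-n}\Big(4\widehat\Omega(\widehat p)+Cn^2/T\Big)=o_p(1).$$
By Chebyshev's inequality, both interval endpoints are $\widehat\theta+o_p(T^{-1/2})$. Since $\sqrt T\bar e\Rightarrow\mathcal N(0,1)$, coverage tends to zero. ∎

### A.4 Corrected standard errors

Let $\mathbf V_e=(\Gamma_e(j-i))_{0\le i,j\le n}$. Assumption 2 gives $\mathbf V_e\succeq cI$ uniformly in $n$.

**Lemma 5.** *Under Assumptions 1–3, $\widehat{\mathbf V}\succeq(1-o_p(1))\mathbf V_e$ for every sequence of mean paths.*

*Proof.* Extend a sequence $(v_t)_{t\le T}$ by zero. Let $X_v$ have rows $T^{-1/2}(v_t^\top,\dots,v_{t-n}^\top)$ for $1\le t\le T+n$. Then $\widehat{\mathbf V}=X_{\widehat s}^\top X_{\widehat s}$.

Let $\Pi$ be the orthogonal projection onto the columns of $X_{\tilde\mu}$. It is nonrandom and has rank at most $k(n+1)$. Each column of $X_e$ has covariance at most $(C/T)I$, so $\mathbb E\|\Pi X_e\|_F^2\le Cn^2/T$. Assumption 3 gives $\|X_r\|_F^2=O_p(n/T)$. Thus, uniformly in $b$,
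$$\|X_{\widehat s}b\|\ge\|(I-\Pi)(X_e+X_r)b\|\ge\|X_eb\|-o_p(1)\|b\|.$$
Finally, $\|X_e^\top X_e-\mathbf V_e\|_{\rm op}=o_p(1)$ by Assumption 2, and $\mathbf V_e\succeq cI$. ∎

The next lemma is deterministic. It extracts the information in the lags that were not selected.

**Lemma 6.** *In the setting of Section A.1, let $d=n-p+1$ and $\Delta=\log\det S_p-\log\det S_n$. For every $v\in\mathbb R^k$ and every real scalar polynomial $D$ of degree less than $d$,*
$$\|D\,v^\top\Phi_p\|_{\mathbf V}^2\le(1+\sqrt{d\Delta})^2\,\|D\|^2\,v^\top S_pv.$$

*Proof.* Put $a=v^\top\Phi_p$ and $\bar a=v^\top\Phi_n$. Write $D=D_0+zD_1$, with $D_0$ constant. Then
$$Da=D_0\bar a+\big[D_0(a-\bar a)+zD_1a\big].$$
The bracket has degree at most $n$ and zero constant term, so it is orthogonal to $\bar a$. Therefore
$$\|Da\|_{\mathbf V}^2\le D_0^2\|\bar a\|_{\mathbf V}^2+\big(|D_0|\,\|a-\bar a\|_{\mathbf V}+\|D_1a\|_{\mathbf V}\big)^2.$$
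Induction on the degree, with the triangle inequality in $\mathbb R^2$, yields
$$\|Da\|_{\mathbf V}\le\|D\|\,\|\bar a\|_{\mathbf V}+\|D\|_1\|a-\bar a\|_{\mathbf V},$$
where $\|D\|_1\le\sqrt d\,\|D\|$ is the sum of the absolute coefficients.

By orthogonality, $\|a-\bar a\|_{\mathbf V}^2=v^\top(S_p-S_n)v$. The eigenvalues of $S_p^{-1}S_n$ thus lie in $(0,1]$ and have product $e^{-\Delta}$, so each is at least $1-\Delta$. Hence $\|a-\bar a\|_{\mathbf V}^2\le\Delta\,v^\top S_pv$ and $\|\bar a\|_{\mathbf V}^2\le v^\top S_pv$. ∎

For the sample quantities at $p=\widehat p$, Assumption 1 gives $d\Delta\le c_Tn(n+1)/T\to0$. The factor in Lemma 6 is then $1+o(1)$.

**Proof of Theorem 3.** Block $i$ of $\mathbf V_eJ-J\Omega_R$ has norm at most $\sum_{|\ell|>\min(i,n-i)}\|\Gamma_e(\ell)\|$. The whole matrix therefore has norm $o(\sqrt n)$. Multiplying by $J^\top\mathbf V_e^{-1}/(n+1)$ gives
$$J^\top\mathbf V_e^{-1}J/(n+1)\to\Omega_R^{-1}.$$
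By (3), $\widehat\Omega_H^{-1}=J^\top\widehat{\mathbf V}^{-1}J/(n+1)$. Lemma 5 now shows that $\widehat\Omega_H$ is conservative.

The inequality in (3) reads
$$\widehat{\mathbf V}\succeq J\widehat\Omega_HJ^\top/(n+1).\tag{9}$$
It implies $\widehat\Omega_H\preceq J^\top\widehat{\mathbf V}J/(n+1)$, which is the Newey–West estimator.

Take $p=\widehat p$ and $D=1+z+\dots+z^{d-1}$. Applying (9) and Lemma 6 to $D\,v^\top\widehat\Phi_p$ gives, for all $v$,
$$\frac{d^2}{n+1}\,v^\top\widehat\Phi_p(1)\widehat\Omega_H\widehat\Phi_p(1)^\top v\le(1+o(1))\,d\,v^\top\widehat S_pv.$$
Equivalently, $\widehat\Omega_H\preceq(1+o(1))\frac{n+1}{d}\widehat\Omega(\widehat p)$. ∎

**Proof of Theorem 4.** *Part 1.* Take $p=\widehat p$ and $a=v^\top\widehat\Phi_p$. On the circle, $a\Omega_Ra^*$ is a nonnegative cosine polynomial of degree at most $p$. By the Fejér–Riesz theorem, it equals $|P|^2$ for a real polynomial $P$ of degree at most $p$.

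Here $\mathbf V_e=I\otimes\Omega_R$. Lemmas 5 and 6 give, uniformly in $v$ and in $\deg D\le n-p$,
$$\|PD\|^2=\|Da\|_{\mathbf V_e}^2\le(1+o_p(1))\|D\|^2\,v^\top\widehat S_pv.$$
By (2), $a(1)\Omega_Ra(1)^\top=P(1)^2\le(1+o_p(1))\kappa_n(p)\,v^\top\widehat S_pv$. This is the required matrix inequality.

*Part 2.* For $p=0$, $\kappa_n(0)=1$ and a constant path suffices. Let $p\ge1$, and let $P$ attain the maximum in (2), which exists by compactness.

First, $P$ has $p$ zeros on the unit circle, counted with multiplicity. Otherwise write $P=P_1P_2$, where $P_1$ carries the zeros on the circle and $\deg P_1<p$. For small $\varepsilon>0$, the function $|P_2|^2-\varepsilon|1-z|^2$ is positive on the circle. It therefore equals $|P_3|^2$ for a real $P_3$ of degree at most $p-\deg P_1$. The polynomial $P_1P_3$ has the same modulus as $P$ at $1$ and strictly smaller modulus almost everywhere. It satisfies the constraint in (2) strictly on the compact set $\|D\|=1$. It can thus be scaled up, contradicting maximality.

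For $0<r<1$, let $\mathbf V_r$ be the Toeplitz matrix of size $n+1$ for the measure $|P(re^{i\omega})|^{-2}d\omega/2\pi$. This is the spectrum of a stable autoregression of exact order $p$. By (3),
$$\mathbf V_r^{-1}=M_rM_r^\top+\big(0\oplus\mathbf B_r^{-1}\big).$$
The columns of $M_r$ are the coefficient vectors of $z^iP(rz)$ for $0\le i\le n-p$, and $\mathbf B_r$ is the $p\times p$ corner of $\mathbf V_r$.

As $r\uparrow1$, $\mathbf B_r^{-1}\to0$. If not, compactness and Fatou's lemma would give a nonzero $R$ of degree below $p$ with $\int|R/P|^2d\omega<\infty$. That is impossible, since $P$ has $p$ zeros on the circle. Hence $\mathbf V_r^{-1}\to M_1M_1^\top$, and the constraint in (2) says that $M_1M_1^\top\preceq I$.

Choose $b>1$ with $\lambda b<\kappa_n(p)=P(1)^2$. For $r$ near one, $b\mathbf V_r\succeq I$ and $\lambda b/P(r)^2<1$. By Carathéodory's theorem, a positive semidefinite Toeplitz matrix is the moment matrix of a finitely supported measure. Applying this to $b\mathbf V_r-I$ and symmetrizing gives $b\mathbf V_r=\mathbf V_\nu$ for a finitely supported symmetric $\nu$.

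Use the bounded path of Lemma 3. Since $n$ and $\nu$ are fixed, the entrywise bound preceding (8) gives $\widehat{\mathbf V}=\mathbf V_\nu+O_p(T^{-1/2})$. The sample partial autocorrelations are therefore $O_p(T^{-1/2})$ beyond lag $p$, and the one at lag $p$ has a nonzero limit. Thus $\log(\widehat S_p/\widehat S_j)=O_p(1/T)$ for $j>p$, while $\log(\widehat S_j/\widehat S_p)$ has a positive limit for $j<p$. The criterion selects $p$ with probability tending to one, and
$$\lambda\widehat\Omega(\widehat p)\to_p\lambda b/P(r)^2<1.\qquad∎$$

**Proof of Proposition 1.** Increasing $p$ enlarges the feasible set in (2), which gives monotonicity. Put $d=n-p+1$. For feasible $P$ and $D=1+\dots+z^{d-1}$, Cauchy–Schwarz gives
$$d^2P(1)^2\le(n+1)\|PD\|^2\le(n+1)d.$$
For the lower bound, let $q=\lfloor(n+1)/d\rfloor$ and $P=q^{-1/2}\sum_{j<q}z^{jd}$. Then $\deg P\le p$, $\|PD\|=\|D\|$ for all $\deg D<d$, and $P(1)^2=q$.

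Now suppose $n+1=qp$, so that $d=(q-1)p$, and put $\zeta=1+\cos(\pi/q)$. Split the coefficients of $D$ by residue modulo $p$. The path graph on $q-1$ vertices has largest eigenvalue $2\cos(\pi/q)$, so $\|(1+z^p)D\|^2\le2\zeta\|D\|^2$. Thus $(1+z^p)/\sqrt{2\zeta}$ is feasible and $\kappa_n(p)\ge2/\zeta$.

For the reverse inequality, let the coefficients of $D$ equal $\sin(\pi i/q)$ throughout the $i$th block of length $p$, for $1\le i<q$. Put $Y=(1+z^p)D$, so that $\|Y\|^2=2\zeta\|D\|^2$. Both polynomials have coefficients that are constant on blocks. The inner product $\langle z^jD,Y\rangle$ is therefore affine in $j$ for $0\le j\le p$. It equals $\zeta\|D\|^2$ at both endpoints, so it is constant. For feasible $P$,
$$|P(1)|\,\zeta\|D\|^2=|\langle PD,Y\rangle|\le\sqrt{2\zeta}\,\|D\|^2.$$
Hence $\kappa_n(p)=2/\zeta=\sec^2(\pi/(2q))$. ∎
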